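# Nonlinearizing two-parameter eigenvalue problems without branch points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ringh and Jarlebring convert a linear two-parameter eigenvalue problem, with equations of sizes $n$ and $m$, into nonlinear eigenvalue problems by eliminating the second equation. Their equivalence theorem is local, needs a simple eigenvalue of the eliminated equation, and does not address multiplicities. We prove a global equivalence for problems with finitely many eigenvalues. After a linear change of parameters if necessary, such a problem is equivalent, including its Jordan structure, to a single polynomial eigenvalue problem of size $dn$. Here $d$ is the largest nullity of the eliminated matrix, and generically $d=1$. For every eliminated equation, the size $dn$ is optimal in the worst case. We also consider isolated eigenvalues at which both pencils in the eliminated parameter are regular. There the true Jordan structure lies, in the dominance order, between the structure obtained from the separate branches and that of a product of the branches. We characterize the eliminated equations for which either bound is always exact.

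## 1. Introduction

We study the *two-parameter eigenvalue problem* of finding $\lambda,\mu\in\mathbb C$ and nonzero $x\in\mathbb C^n$, $y\in\mathbb C^m$ with

$$
\begin{aligned}
A(\lambda,\mu)x&:=(A_1+\lambda A_2+\mu A_3)x=0,\\
B(\lambda,\mu)y&:=(B_1+\lambda B_2+\mu B_3)y=0,
\end{aligned}\tag{1.1}
$$

where all matrices are square. The point $z=(\lambda,\mu)\in\mathbb C^2$ is called an eigenvalue. Throughout, $q:=\det B$ is nonconstant. We have $m\ll n$ in mind, but no result depends on this.

Ringh and Jarlebring [16] solve $q=0$ for $\mu=g_i(\lambda)$ and arrive at the *nonlinear eigenvalue problems* (NEPs)

$$A(\lambda,g_i(\lambda))x=0. \tag{1.2}$$

Their equivalence theorem [16, Theorem 2.2] matches the solutions of (1.1) and (1.2) wherever a bordered Jacobian is invertible, which amounts to $\partial q/\partial\mu\ne0$. It therefore describes one branch, away from the points where branches meet. Branch points occur for generic $B$ with $m\ge2$ and limit the convergence of NEP methods. The outlook of [16] asks for transformations that remove them.

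Our idea is easiest to see when $A_3$ is invertible. The first equation then reads

$$T_A(\lambda)x=\mu x,\qquad T_A(\lambda):=-A_3^{-1}(A_1+\lambda A_2).$$

Inserting $T_A$ into $q$ gives $q(\lambda,T_A(\lambda))x=0$. This problem has size $n$ and no singularities, but its Jordan structure can be wrong. We repair this by replacing $q$ with a polynomial matrix of size

$$d:=\max_{z\in\mathbb C^2}\dim\ker B(z).$$

Matrices of nullity at least two have codimension four, so $d=1$ for generic $B$.

The contributions are as follows.

* If (1.1) has finitely many eigenvalues, then, possibly after a linear change of parameters, it is equivalent to one polynomial eigenvalue problem of size $dn$ with the same Jordan structure. No simplicity is assumed, $A_3$ and $B_3$ may both be singular, and the size is worst-case optimal (Theorem 2.5).
* Where the pencils in $\mu$ are regular, a group of branches can be merged into an explicit $n\times n$ NEP that is analytic across the branch points of the group. A group with one member gives (1.2) (Theorem 2.7).
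* At isolated eigenvalues with regular pencils, the branch problems and the merged problem bound the true Jordan structure from opposite sides (Theorem 3.2). Theorem 3.3 gives necessary and sufficient conditions on $B$ for each bound to be exact for all $A$.

We now summarize related work, beginning with NEPs. The connection with (1.1) has been used in the reverse direction to solve algebraic NEPs for leaky waves [8]. Eigenvector nonlinearities are traded for algebraic eigenvalue nonlinearities in [12]. Evaluating the characteristic polynomial of one matrix at another is a classical device for Sylvester equations [11]. Our construction of the $d\times d$ matrix uses general position arguments of Forster–Swan type [18]. It is related to Serre's reduction [5], which asks for a global isomorphism where we need only local ones.

For two-parameter problems, Grunenfelder and Košir [9, 10] developed the algebraic description of root subspaces and its relation to intersection multiplicities. The root module below is the dual form of their description. Multiplicities are related to contact of eigencurves in [3], and root vectors at geometrically simple eigenvalues are constructed in [4]. Singular problems are treated in [14]. A recent contour method [7] avoids large matrices through a residue formula for simple eigenvalues. To our knowledge, the equivalence of size $dn$, the dominance bounds and the exactness criteria have not appeared before.

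The standard reduction to one parameter [2] has size $mn$ and uses the *operator determinants*

$$\Delta_0=B_2\otimes A_3-B_3\otimes A_2,\qquad \Delta_1=B_3\otimes A_1-B_1\otimes A_3 .$$

The problem is *nonsingular* if $\Delta_0$ is invertible, which forces $A_3$ or $B_3$ to be invertible. For such problems, our Jordan structure is that of the pencil $\Delta_1-\lambda\Delta_0$.

## 2. Nonlinearization

### 2.1. Root modules and local forms

For a matrix $F$ with $r$ columns over a commutative ring $D$, let $\operatorname{cok}F$ be $D^{1\times r}$ modulo the row space of $F$. Put $R=\mathbb C[\lambda,\mu]$. A subscript $z$ denotes localization at the maximal ideal $\mathfrak m_z$ of $z=(\lambda_0,\mu_0)$. The *root module* of (1.1) is

$$\mathcal R:=\operatorname{cok}B\otimes_R\operatorname{cok}A=\operatorname{cok}\begin{bmatrix}I_m\otimes A\\ B\otimes I_n\end{bmatrix}.$$

Since

$$\dim\mathcal R/\mathfrak m_z\mathcal R=\dim\ker B(z)\cdot\dim\ker A(z), \tag{2.1}$$

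its support is the set of eigenvalues. At an isolated eigenvalue, $\dim\mathcal R_z$ is finite and is called the *algebraic multiplicity*. The *Jordan structure* $\kappa(z)$ is the list of Jordan block sizes of multiplication by $\lambda$ on $\mathcal R_z$.

Let $\mathcal O$ be the ring of analytic germs at $\lambda_0$. The *partial multiplicities* of a square matrix $F$ over $\mathcal O$ with $\det F\not\equiv0$ are the positive exponents of its local Smith form. Equivalently, they are the Jordan block sizes of $\lambda$ on $\operatorname{cok}F$.

**Lemma 2.1 (Substitution).** *Let $T\in D^{n\times n}$, let $F=\sum_jF_j\mu^j\in D[\mu]^{r\times r}$, and put $F[T]:=\sum_jF_j\otimes T^j$. The inclusion $D^{1\times rn}\subset D[\mu]^{1\times rn}$ induces an isomorphism of $D$-modules*

$$\operatorname{cok}F[T]\cong\operatorname{cok}F\otimes_{D[\mu]}\operatorname{cok}(\mu I-T).$$

*Proof.* Define $\rho(\sum_ju_j\mu^j)=\sum_ju_j(I\otimes T^j)$ for $u_j\in D^{1\times rn}$. This map is the identity on $D^{1\times rn}$. By division with remainder, its kernel is the row space of $I\otimes(\mu I-T)$. Finally, $\rho(u(F\otimes I))=\rho(u)F[T]$. ∎

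If $A_3$ is invertible, then $(I\otimes A_3)B[T_A]=\lambda\Delta_0-\Delta_1$. The two equations can exchange roles, so as $\mathbb C[\lambda]$-modules

$$\mathcal R\cong\operatorname{cok}(\Delta_1-\lambda\Delta_0)\qquad\text{if $A_3$ or $B_3$ is invertible.} \tag{2.2}$$

For singular coefficients we use a standard splitting. A pencil $A(\lambda_0,\cdot)$ is *regular* if its determinant is not identically zero in $\mu$.

**Lemma 2.2 (Block form).** *If $A(\lambda_0,\cdot)$ is regular, there are $U,V\in GL_n(\mathcal O)$ with*

$$UAV=\operatorname{diag}\big(\mu I-T_1(\lambda),\dots,\mu I-T_s(\lambda),\,I-\mu T_\infty(\lambda)\big). \tag{2.3}$$

*For $l=1,\dots,s$, the matrix $T_l(\lambda_0)$ has a single eigenvalue, and these eigenvalues are distinct. The matrix $T_\infty(\lambda_0)$ is nilpotent.*

*Proof.* Choose $\sigma$ with $A(\lambda_0,\sigma)$ invertible and set $K(\lambda)=A(\lambda,\sigma)^{-1}A_3$. Then $A=A(\lambda,\sigma)(I+(\mu-\sigma)K)$. An analytic similarity splits $K$ into blocks according to the distinct eigenvalues of $K(\lambda_0)$ [13, Chapter II]. A block $K_l$ that is invertible at $\lambda_0$ gives $T_l=\sigma I-K_l^{-1}$. The remaining block $K_0$ gives $T_\infty=-(I-\sigma K_0)^{-1}K_0$. ∎

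We write $J=\operatorname{diag}(T_1(\lambda_0),\dots,T_s(\lambda_0))$, and $X$ for the corresponding columns of $V(\lambda_0)$. Thus $X$ has full column rank, and $\ker A(\lambda_0,\mu_0)=X\ker(J-\mu_0I)$.

Call an eigenvalue $z=(\lambda_0,\mu_0)$ *admissible* if it is isolated and both $A(\lambda_0,\cdot)$ and $B(\lambda_0,\cdot)$ are regular. A nonzero polynomial has only finitely many linear factors. Hence every isolated eigenvalue becomes admissible after the change of parameters $\lambda\mapsto\lambda+\tau\mu$, for all but finitely many $\tau$.

At an admissible eigenvalue, apply Lemma 2.2 to $A$ and $B$. Let $\mu I-T(\lambda)$ and $\mu I_k-G(\lambda)$ be their respective blocks belonging to $\mu_0$. Put

$$\chi=\det(\mu I-G),\qquad \mathcal E=\operatorname{cok}_{\mathcal O[\mu]}(\mu I-G),\qquad S=I\otimes T-G\otimes I .$$

The module $\mathcal E$ is $\mathcal O^{1\times k}$, with $\mu$ acting as $G$. Let $\kappa^+(z)$ denote the partial multiplicities of $\chi(\lambda,T(\lambda))$.

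**Lemma 2.3 (Local form).** *At an admissible eigenvalue,*

$$\mathcal R_z\cong\mathcal E\otimes_{\mathcal O[\mu]}\operatorname{cok}A\cong\operatorname{cok}S,\qquad \det S=\det\chi(\lambda,T).$$

*In particular, $\kappa(z)$ and $\kappa^+(z)$ have the same sum. They coincide if $\dim\ker B(z)=1$.*

*Proof.* A power of $\mathfrak m_z$ annihilates $\mathcal R_z$. We may therefore replace $R_z$ by the localization of $\mathcal O[\mu]$ at $z$. Over this ring, all blocks other than $\mu I-T$ and $\mu I-G$ are invertible. The ring $\mathcal O[\mu]/(\chi)$ is already local, because $\chi(\lambda_0,\mu)=(\mu-\mu_0)^k$, so localization does not change modules over it. Together with Lemma 2.1, this gives the isomorphisms. Triangularizing $G(\lambda)$ for each fixed $\lambda$ gives the determinant identity.

If $\dim\ker B(z)=1$, then $G(\lambda_0)$ has a single Jordan block and hence a cyclic row vector $c$. The rows $c,cG,\dots,cG^{k-1}$ form a basis of $\mathcal O^{1\times k}$. Thus $\mathcal E\cong\mathcal O[\mu]/(\chi)$, and Lemma 2.1 gives $\operatorname{cok}S\cong\operatorname{cok}\chi(\lambda,T)$. ∎

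### 2.2. Existence and equivalence

In place of the implicit functions $g_i$ we use the following matrix, which depends only on $B$. The curve $q=0$ may have arbitrary singularities and repeated components.

**Theorem 2.4 (Existence of a compressed equation).** *There is $Q\in R^{d\times d}$ with $\det Q=q$ and*

$$(\operatorname{cok}Q)_z\cong(\operatorname{cok}B)_z\qquad\text{for every }z\in\mathbb C^2 .$$

*In particular, $\dim\ker Q(z)=\dim\ker B(z)$ for all $z$.*

*Proof.* Let $E=\operatorname{cok}B$. We first find a submodule with $d$ generators that is isomorphic to $E$ at every point, although it need not equal $E$.

Let $f$ be an irreducible factor of $q$. Over the discrete valuation ring $R_{(f)}$ there is a Smith form

$$UBV=\operatorname{diag}(f^{a_1},\dots,f^{a_m}),\qquad a_1\ge\dots\ge a_m\ge0 .$$

The denominators of $U^{\pm1}$ and $V^{\pm1}$ vanish at finitely many points of the curve $f=0$. Collect these points, for all $f$, in a finite set $\Sigma$, and put $\Gamma_f=\{f=0\}\setminus\Sigma$. Evaluation at a point of $\Gamma_f$ shows that $a_j=0$ for $j>d$. Let $Y_f$ consist of the first $d$ columns of $V$. For $z\in\Gamma_f$, the map $u\mapsto uY_f$ gives

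$$E_z\cong\bigoplus_{j=1}^dR_z/(f^{a_j}). \tag{2.4}$$

Choose $C\in\mathbb C^{d\times m}$ such that, for all $f$:

1. the rows of $B(z)$ and $C$ together span $\mathbb C^{1\times m}$ for each $z\in\Sigma$;
2. $\det(CY_f)$ does not vanish identically on $\Gamma_f$;
3. $\det(CY_f)$ and the leading principal minor of $CY_f$ of order $d-1$ have no common zero on $\Gamma_f$.

The first two conditions hold for generic $C$, since $\operatorname{rank}B(z)\ge m-d$ and $\operatorname{rank}Y_f(z)=d$. The third is void for $d=1$. For $d\ge2$, the two determinants are coprime polynomials on $\mathbb C^{d\times d}$, so their common zero set has codimension two. The map $C\mapsto CY_f(z)$ is linear and onto. Hence the pairs $(z,C)$ violating condition 3 form a variety of dimension at most $1+(dm-2)$, and a generic $C$ avoids its projection.

Let $E'\subset E$ be generated by the rows of $C$. We claim that $E'_z\cong E_z$ for all $z$. Both modules vanish if $q(z)\neq0$. For $z\in\Sigma$ they are equal, by condition 1 and Nakayama's lemma.

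For $z\in\Gamma_f$, the module $E'_z$ is generated in (2.4) by the rows of $CY_f$. If $CY_f(z)$ is invertible, then $E'_z=E_z$. Otherwise, by condition 3, invertible row operations over $R_z$ turn these generators into

$$e_j+b_je_d\quad(j<d),\qquad \zeta e_d ,$$

where $e_1,\dots,e_d$ are the standard generators of (2.4). By condition 2, $f\nmid\zeta$. Since $a_j\ge a_d$, sending $e_1,\dots,e_d$ to these elements defines an endomorphism of $E_z$ with image $E'_z$.

This endomorphism is injective. If it annihilates $\sum c_je_j$, then $f^{a_j}\mid c_j$ for $j<d$. The last coordinate then gives $f^{a_d}\mid c_d\zeta$, so $f^{a_d}\mid c_d$. The claim follows.

Let $\mathcal K$ be the kernel of the surjection $R^{1\times d}\to E'$. Multiplication by $B$ is injective on $R_z^{1\times m}$ and has cokernel $E_z\cong E'_z$. Schanuel's lemma gives $\mathcal K_z\oplus R_z^m\cong R_z^{d+m}$, so $\mathcal K$ is projective of rank $d$. Finitely generated projective modules over $\mathbb C[\lambda,\mu]$ are free [17]. Take a basis of $\mathcal K$ as the rows of $Q$.

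At every $z$, both $\det Q$ and $q$ generate the zeroth Fitting ideal of $E_z$. Their ratio is therefore a nonzero constant, which we remove by scaling a row. ∎

We now eliminate $\mu$. Define the $\mathbb C[\lambda]$-module

$$\mathcal L:=\mathbb C[\lambda]^{1\times dn}\ \cap\ \Big(\text{row space over $R$ of }\begin{bmatrix}I_d\otimes A\\ Q\otimes I_n\end{bmatrix}\Big).$$

**Theorem 2.5 (Equivalence).** *Suppose that (1.1) has finitely many eigenvalues, and that $A(\lambda_0,\cdot)$ is regular for each eigenvalue $(\lambda_0,\mu_0)$. Then $\mathcal L$ is free of rank $dn$. Let the rows of $N(\lambda)\in\mathbb C[\lambda]^{dn\times dn}$ be a basis of $\mathcal L$.*

**(a)** *$N(\lambda_0)$ is singular if and only if $(\lambda_0,\mu_0)$ is an eigenvalue for some $\mu_0$. The partial multiplicities of $N$ at $\lambda_0$ are the union, with repetitions, of the lists $\kappa(\lambda_0,\mu_0)$. If $A_3$ or $B_3$ is invertible, then $\Delta_1-\lambda\Delta_0$ is unimodularly equivalent to $\operatorname{diag}(N,I)$.*

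**(b)** *Let $x\ne0$ satisfy $A(\lambda_0,\mu_0)x=0$. Then $(\lambda_0,x,\mu_0,y)$ solves (1.1) for some $y$ if and only if*

$$N(\lambda_0)(\eta\otimes x)=0$$

*for some nonzero $\eta\in\mathbb C^d$. The vectors $\eta$ satisfying this equation form $\ker Q(\lambda_0,\mu_0)$. Every nontrivial null space $\ker N(\lambda_0)$ contains a nonzero vector of this form.*

**(c)** *If $A_3$ is invertible, one may take $N=Q[T_A]$.*

**(d)** *For every $B$ and $n$, there is an $A$ satisfying the hypotheses for which no analytic NEP of size less than $dn$ has the partial multiplicities in (a).*

*Proof.* Put $\mathcal R'=\operatorname{cok}Q\otimes_R\operatorname{cok}A$. By Theorem 2.4, $\mathcal R'$ and $\mathcal R$ have isomorphic localizations. Both have finite support, so they are finite-dimensional and are the direct sums of their localizations. Hence $\mathcal R'\cong\mathcal R$.

The module $\mathcal L$ is the kernel of the natural map $\varepsilon:\mathbb C[\lambda]^{1\times dn}\to\mathcal R'$, so it is free of rank $dn$. We show that $\varepsilon$ is onto. It suffices to do so modulo $\lambda-\lambda_0$ for each $\lambda_0$. If no eigenvalue has first component $\lambda_0$, then $\mathcal R'/(\lambda-\lambda_0)\mathcal R'=0$.

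Otherwise Lemma 2.2 applies. At $\lambda_0$, the last block of (2.3) is invertible over $\mathbb C[\mu]$. Thus $u\mapsto uX$ identifies $\operatorname{cok}A(\lambda_0,\cdot)$ with $\operatorname{cok}(\mu I-J)$. With $Q_0=Q(\lambda_0,\cdot)$, Lemma 2.1 gives

$$\mathcal R'/(\lambda-\lambda_0)\mathcal R'\cong\operatorname{cok}Q_0[J],$$

and $\varepsilon$ becomes the map induced by $u\mapsto u(I\otimes X)$. This map is onto, because $X$ has full column rank.

We conclude that $\operatorname{cok}N\cong\mathcal R$ over $\mathbb C[\lambda]$. This proves (a), where the last assertion follows from (2.2) and the Smith form.

For (b), both conditions fail unless $\lambda_0$ is the first component of an eigenvalue, so assume that it is. The row space of $N(\lambda_0)$ is the kernel of the reduced map $\varepsilon$. It therefore consists of those $u$ for which $u(I\otimes X)$ lies in the row space of $Q_0[J]$. Taking annihilators gives

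$$\ker N(\lambda_0)=(I\otimes X)\ker Q_0[J]. \tag{2.5}$$

Write $x=X\xi$ with $J\xi=\mu_0\xi$. Then $Q_0[J](\eta\otimes\xi)=Q(\lambda_0,\mu_0)\eta\otimes\xi$. Since $I\otimes X$ is injective and $\det Q=q$, the first two assertions follow.

The space $\ker Q_0[J]$ is invariant under $I\otimes J$. If it is nontrivial, it meets some eigenspace $\mathbb C^d\otimes\ker(J-\mu_0I)$ nontrivially. The intersection is $\ker Q(\lambda_0,\mu_0)\otimes\ker(J-\mu_0I)$, which proves the last assertion.

For (c), Lemma 2.1 shows that $\mathcal L$ is the row space of $Q[T_A]$.

For (d), choose $z=(\lambda_0,\mu_0)$ with $\dim\ker B(z)=d$. Take $A=(\mu-\mu_0-\tau(\lambda-\lambda_0))I_n$, with $\tau$ such that the scalar factor does not divide $q$. The hypotheses hold, and by (2.1) the list $\kappa(z)$ has at least $dn$ entries. A NEP has no more partial multiplicities at a point than it has rows. ∎

The regularity hypothesis holds if $A_3$ is invertible. For any problem with finitely many eigenvalues it can be arranged by $\lambda\mapsto\lambda+\tau\mu$, which does not change $d$. It cannot simply be deleted. For

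$$A=\lambda,\qquad B=\begin{bmatrix}\mu&1\\ \lambda&\mu\end{bmatrix}, \tag{2.6}$$

we have $dn=1$, but $\mathcal R=R/(\lambda,\mu^2)$ and $\kappa=(1,1)$.

When $d=1$ we have $Q=q$, and the theorem takes the following form.

**Corollary 2.6 (Equivalence in size $n$).** *Suppose that (1.1) has finitely many eigenvalues, $d=1$, and $A_3$ is invertible. Then $q(\lambda,T_A(\lambda))$ is an $n\times n$ matrix polynomial of degree at most $m$, and $\Delta_1-\lambda\Delta_0$ is a linearization of it. Every solution of (1.1) gives an eigenpair $(\lambda,x)$ of this polynomial.*

For example, take $B$ from (2.6) and $A_3=-I$. The two NEPs $(A_1+\lambda A_2\mp\sqrt\lambda\,I)x=0$ are then replaced by $((A_1+\lambda A_2)^2-\lambda I)x=0$. If there are finitely many eigenvalues, this quadratic problem has the correct Jordan structure also at the branch point $\lambda=0$.

### 2.3. Nonlinearizations leading to products of branches

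For singular $A_3$, the matrix $N$ is obtained by elimination. We now give a closed formula of size $n$, which also lets us select only some of the branches.

Let $\Omega\subset\mathbb C$ be open, with $B(\lambda,\cdot)$ regular for all $\lambda\in\Omega$. A *group* is a polynomial $w(\lambda,\mu)$, monic of degree $p\ge1$ in $\mu$ and with coefficients analytic in $\Omega$, such that each root of $w(\lambda,\cdot)$ is a root of $q(\lambda,\cdot)$ of the same multiplicity. For instance, $\chi$ is a group near $\lambda_0$. If $B_3$ is invertible, $q/\det B_3$ is a group on any $\Omega$.

Let $g_1,\dots,g_p$ be the roots of $w(\lambda,\cdot)$. Let $H(\lambda)$ be either $A_3$, or $A(\lambda,\sigma)$ for a fixed shift $\sigma$. Define

$$P(\lambda):=A(\lambda,g_1)\,H^{-1}A(\lambda,g_2)\cdots H^{-1}A(\lambda,g_p). \tag{2.7}$$

For $p=1$ the matrix $H$ does not occur, and (2.7) is the matrix in (1.2). An invertible $H$ exists near every $\lambda_0$ for which $A(\lambda_0,\cdot)$ is regular.

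**Theorem 2.7 (Merged branches).** *Let $w$ be a group and let $H$ be invertible in $\Omega$. Then $P$ is independent of the ordering of the roots and is analytic in $\Omega$. For $\lambda_0\in\Omega$,*

$$\ker P(\lambda_0)=\bigoplus_{\mu_0}X\ker(J-\mu_0I)^{k(\mu_0)}, \tag{2.8}$$

*where $\mu_0$ runs over the distinct roots of $w(\lambda_0,\cdot)$, and $k(\mu_0)$ is the multiplicity of $\mu_0$. Thus $P(\lambda_0)$ is singular exactly when one of these points $z=(\lambda_0,\mu_0)$ is an eigenvalue, and $P(\lambda_0)x=0$ for every corresponding solution.*

*If these eigenvalues are isolated, the partial multiplicities of $P$ at $\lambda_0$ are the union of the lists $\kappa^+(z)$. In that case algebraic multiplicities are preserved, and $\kappa^+(z)=\kappa(z)$ whenever $\dim\ker B(z)=1$.*

*Proof.* Use (2.3) near $\lambda_0$. The matrix $UHV$ is block diagonal, with invertible blocks $H_l$ that commute with the corresponding $T_l$. Hence $UPV$ has the diagonal blocks

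$$(-1)^pH_l^{1-p}\,w(\lambda,T_l)\quad(l=1,\dots,s),\qquad H_\infty^{1-p}\prod_{i=1}^p(I-g_iT_\infty).$$

These depend on the roots only through the coefficients of $w$, and they do so polynomially. This proves the first assertion. The last block is invertible at $\lambda_0$, so $\ker P(\lambda_0)=X\ker w(\lambda_0,J)$, which is (2.8).

Let $\mu_0$ be the eigenvalue of $T_l(\lambda_0)$, and put $z=(\lambda_0,\mu_0)$. If $w(z)\neq0$, the $l$th block is invertible at $\lambda_0$. Otherwise the definition of a group gives $w=\chi\tilde w$, with $\tilde w\in\mathcal O[\mu]$ and $\tilde w(z)\ne0$. The block then equals $\chi(\lambda,T_l)$ up to an invertible factor. Lemma 2.3 completes the proof. ∎

## 3. Jordan structure and branches

We next determine how much of the Jordan structure is visible in the problems (1.2) and (2.7), both of size $n$. After a translation, the admissible eigenvalue under consideration is $z=(0,0)$, and we omit it from the notation.

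Write $\chi=\prod_i\chi_i^{r_i}$, with distinct monic irreducible $\chi_i\in\mathcal O[\mu]$ of degrees $e_i$. By Puiseux's theorem, there are convergent power series $h_i\in\mathbb C\{t\}$ with $h_i(0)=0$ and

$$\chi_i(t^{e_i},\mu)=\prod_{\omega^{e_i}=1}\big(\mu-h_i(\omega t)\big). \tag{3.1}$$

In the variable $t$, the problems (1.2) become the analytic NEPs

$$M_i(t):=A(t^{e_i},h_i(t)).$$

By (2.3), $M_i$ has the same partial multiplicities at $t=0$ as $h_i(t)I-T(t^{e_i})$.

To return to the variable $\lambda=t^{e_i}$, split each partial multiplicity $\nu$ of $M_i$ into $e_i$ nonnegative integers that differ by at most one, and discard zeros. These are the Jordan block sizes of $t^{e_i}$ on $\mathbb C\{t\}/(t^\nu)$. Repeat them $r_i$ times. The list obtained from all $i$ and $\nu$ is denoted by $\kappa^-$.

### 3.1. Two-sided bounds

For nonincreasing lists with equal sums, $\alpha\preceq\beta$ means that each partial sum of $\alpha$ is at most the corresponding partial sum of $\beta$. By passing to conjugate partitions, this is equivalent to $c_j(\alpha)\ge c_j(\beta)$ for all $j\geq1$, where $c_j(\alpha):=\sum_l\min(\alpha_l,j)$. In our setting,

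$$c_j(\kappa)=\dim\mathcal R_z/\lambda^j\mathcal R_z,\qquad c_j(\kappa^-)=\sum_ir_i\sum_\nu\min(\nu,je_i), \tag{3.2}$$

where $\nu$ runs over the partial multiplicities of $M_i$.

For the upper bound we compare $G$ with the companion matrix $G_c(\lambda)$ of $\chi$. The comparison is suggested by the density of line bundles among rank-one torsion-free sheaves on integral plane curves [1]. Our proof, which also allows repeated components, uses a theorem of Kostant [15]: a polynomial on $\mathbb C^{k\times k}$ that vanishes on all nilpotent matrices lies in the ideal $\mathcal I$ generated by the nonleading coefficients of the characteristic polynomial.

**Lemma 3.1 (Comparison with the companion matrix).** *Let $f$ be a polynomial in the entries of a $k\times k$ matrix, with coefficients in $\mathcal O$. If $f(WG_cW^{-1})=O(\lambda^r)$ for every $W\in GL_k(\mathbb C)$, then $f(G)=O(\lambda^r)$.*

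*Proof.* The ideal $\mathcal I$ is homogeneous. Choose homogeneous polynomials $\psi_1,\dots,\psi_L$ whose classes modulo $\mathcal I$ form a basis in degrees at most $\deg f$. By induction on the degree, every polynomial of degree at most $\deg f$ is a combination of the $\psi_a$ whose coefficients are polynomials in the generators of $\mathcal I$. Hence there are $\varphi_a\in\mathcal O$ such that

$$f(Y)=\sum_{a=1}^L\varphi_a\,\psi_a(Y) \tag{3.3}$$

for every $Y\in\mathcal O^{k\times k}$ with characteristic polynomial $\chi$.

By Kostant's theorem, the $\psi_a$ are linearly independent as functions on the nilpotent matrices. The matrix $G_c(0)$ is nilpotent with a single Jordan block, so its similarity class is dense among the nilpotent matrices. We can therefore choose $W_1,\dots,W_L$ such that $[\psi_a(W_bG_c(\lambda)W_b^{-1})]_{a,b}$ is invertible at $\lambda=0$.

Insert $Y=W_bG_cW_b^{-1}$ in (3.3) and solve the resulting linear system. This gives $\varphi_a=O(\lambda^r)$ for all $a$. Now take $Y=G$. ∎

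**Theorem 3.2 (Dominance).** *At every admissible eigenvalue,*

$$\kappa^-\preceq\kappa\preceq\kappa^+ .$$

*Proof.* For any square matrix $\tilde T$ over $\mathcal O$,

$$\operatorname{ord}_\lambda\det(I\otimes\tilde T-G\otimes I)=\sum_ir_i\operatorname{ord}_t\det\big(h_i(t)I-\tilde T(t^{e_i})\big). \tag{3.4}$$

Indeed, the determinant on the left is $\prod_i\det\chi_i(\lambda,\tilde T)^{r_i}$. By (3.1), the substitution $\lambda=t^{e_i}$ splits $\det\chi_i(\lambda,\tilde T)$ into $e_i$ factors of equal order in $t$. For $\tilde T=T$, identity (3.4) is the classical branch formula for an intersection multiplicity. Together with Lemma 2.3, it shows that the three lists have the same sum.

For the lower bound we use a generic reduction, as in the theory of Buchsbaum–Rim multiplicities [6]. Fix $j\geq1$ and put $\tilde T=T+\lambda^jZ$, with a constant matrix $Z$. Take a local Smith form $h_iI-T(t^{e_i})=U_i\operatorname{diag}(t^{\nu_l})V_i$. Then $h_iI-\tilde T(t^{e_i})$ is equivalent to

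$$\operatorname{diag}(t^{\nu_l})-t^{je_i}U_i^{-1}ZV_i^{-1}.$$

Divide row $l$ by $t^{\min(\nu_l,je_i)}$ and set $t=0$. The rows with $\nu_l<je_i$ become distinct unit rows, while the other rows can be prescribed freely through $Z$. The resulting determinant is thus a nonzero polynomial in $Z$.

Choose $Z$ so that these determinants are nonzero for all $i$. By (3.2) and (3.4), the matrix $\tilde S=I\otimes\tilde T-G\otimes I$ satisfies $\operatorname{ord}\det\tilde S=c_j(\kappa^-)$. Since $\tilde S\equiv S$ modulo $\lambda^j$,

$$c_j(\kappa)=\dim\big(\operatorname{cok}\tilde S/\lambda^j\operatorname{cok}\tilde S\big)\le\dim\operatorname{cok}\tilde S=c_j(\kappa^-).$$

For the upper bound, put $S_c=I\otimes T-G_c\otimes I$. As in the proof of Lemma 2.3, its partial multiplicities are $\kappa^+$. Let $\delta_s(F)$ be the least order of an $s\times s$ minor of $F$. It equals the sum of the $s$ smallest Smith exponents, zeros included.

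Each $s\times s$ minor of $I\otimes T-Y\otimes I$ is a polynomial $f(Y)$. For $Y=WG_cW^{-1}$ this matrix is similar to $S_c$, so $f(Y)$ has order at least $\delta_s(S_c)$. Lemma 3.1 gives $\delta_s(S)\ge\delta_s(S_c)$ for all $s$. Subtracting from the common total yields $\kappa\preceq\kappa^+$. ∎

Both inequalities can be strict at once. Take $n=1$, $A=\mu$ and $B=\mu I-G$, with

$$G=\begin{bmatrix}\lambda&1&0\\0&-\lambda&0\\0&0&2\lambda\end{bmatrix}.$$

The branches $\lambda,-\lambda,2\lambda$ give $\kappa^-=(1,1,1)$. The Smith form of $G$ gives $\kappa=(2,1)$, and its determinant gives $\kappa^+=(3)$.

### 3.2. Exactness of the bounds

Let $\mathcal E_i$ be $\mathbb C\{t\}$, with $\lambda$ acting as $t^{e_i}$ and $\mu$ as $h_i(t)$. Let $G_i(\lambda)$ be the matrix of $\mu$ in the $\mathcal O$-basis $1,t,\dots,t^{e_i-1}$. Its characteristic polynomial is $\chi_i$, and $G_i=h_i(\lambda)$ when $e_i=1$.

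**Theorem 3.3 (Exactness).** *Fix $B$ with $q(0,0)=0$ and $B(0,\cdot)$ regular. Let $A$ range over all first equations in (1.1), of any size, for which the origin is an admissible eigenvalue.*

**(a)** *$\kappa=\kappa^+$ for all $A$ if and only if $\dim\ker B(0,0)=1$.*

**(b)** *$\kappa=\kappa^-$ for all $A$ if and only if $G$ is similar over $\mathcal O$ to the block diagonal matrix with $r_i$ copies of each $G_i$.*

*Proof.* Sufficiency in (a) is part of Lemma 2.3. For necessity, take a scalar $A=\mu-\tau\lambda$ that does not divide $q$. Then $\kappa^+$ has one entry, while $S=\tau\lambda I-G$ has $\dim\ker B(0,0)$ partial multiplicities.

The condition in (b) says that $\mathcal E\cong\bigoplus_i\mathcal E_i^{r_i}$. If it holds, Lemma 2.3 gives $\mathcal R_z\cong\bigoplus_i(\operatorname{cok}M_i)^{r_i}$, so $\kappa=\kappa^-$.

Conversely, suppose that $\kappa=\kappa^-$ for all $A$. We claim that for $f\in\mathcal O[\mu]$ and $j\ge1$,

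$$f(t^{e_i},h_i(t))=O(t^{je_i})\ \text{ for all }i\quad\Longrightarrow\quad f(\lambda,G)=O(\lambda^j). \tag{3.5}$$

Neither side changes if we add multiples of $\lambda^j$ or $\mu^{kj}$ to $f$, since $G(0)^k=0$, $h_i(0)=0$ and $e_i\le k$. Truncate $f$ modulo $\lambda^j$, add a high power of $\mu$, and add a generic constant multiple of $\lambda^j$. We may then assume that $f$ is a polynomial, that $f(0,\mu)\not\equiv0$, and that $f$ vanishes identically on no branch. The hypothesis of (3.5) gives $f(0,0)=0$.

There is a linear $A$ that is unimodularly equivalent over $R$ to $\operatorname{diag}(f,I)$. It is obtained by Higman's linearization trick, which lowers degrees through repeated use of the equivalence

$$\begin{bmatrix}a+bc&0\\0&1\end{bmatrix}\sim\begin{bmatrix}a&b\\-c&1\end{bmatrix}.$$

For this $A$, the origin is admissible and $\mathcal R_z\cong\mathcal E/f\mathcal E$. Each $M_i$ has a single partial multiplicity, which is at least $je_i$. Thus (3.2) gives

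$$\dim\mathcal E/(f\mathcal E+\lambda^j\mathcal E)=c_j(\kappa)=c_j(\kappa^-)=j\sum_ir_ie_i=jk=\dim\mathcal E/\lambda^j\mathcal E .$$

Hence $f\mathcal E\subset\lambda^j\mathcal E$, which proves (3.5).

Apply (3.5) to $\chi_{\rm red}=\prod_i\chi_i$ for every $j$. It follows that $\chi_{\rm red}(\lambda,G)=0$. With the field $\mathbb F=\mathcal O[1/\lambda]$, the space $\mathcal E[1/\lambda]$ is therefore a module over

$$\mathbb F[\mu]/(\chi_{\rm red})\cong\prod_i\mathbb F[\mu]/(\chi_i)\cong\prod_i\mathbb C\{t\}[1/t].$$

The last map is $(\lambda,\mu)\mapsto(t^{e_i},h_i(t))$. In each factor it is an embedding between fields of the same degree $e_i$ over $\mathbb F$, hence an isomorphism.

Every element of the subring $\prod_i\mathbb C\{t\}$ can be written as $f/\lambda^j$, with $f$ satisfying the hypothesis of (3.5). It therefore maps $\mathcal E$ into itself. So $\mathcal E$ splits into finitely generated torsion-free modules over the discrete valuation rings $\mathbb C\{t\}$, and these modules are free. Thus $\mathcal E$ is a direct sum of copies of the $\mathcal E_i$. Comparing characteristic polynomials shows that $\mathcal E_i$ occurs $r_i$ times. ∎

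The next consequence covers ordinary square-root branch points, at which the hypothesis $\partial q/\partial\mu\neq0$ of [16] fails.

**Corollary 3.4 (Smooth points).** *If $z$ is an admissible eigenvalue and $\nabla q(z)\ne0$, then $\kappa^-=\kappa=\kappa^+$.*

*Proof.* By Jacobi's formula, $\operatorname{adj}B(z)\ne0$. Hence $\dim\ker B(z)=1$ and $\mathcal E\cong\mathcal O[\mu]/(\chi)$. Since $\nabla\chi(z)\ne0$, this ring is regular local of dimension one, so it is an integrally closed domain. Thus $\chi$ is irreducible. The ring $\mathbb C\{t\}$ is integral over $\mathcal O[\mu]/(\chi)$ and has the same field of fractions, so the two rings coincide. Both conditions of Theorem 3.3 follow. ∎

## 4. Conclusions and outlook

For problems with finitely many eigenvalues, the branch points in (1.2) can be avoided. After a linear change of parameters if necessary, one matrix polynomial carries all eigenvalues and their Jordan structure. The size required in the worst case is $dn$, so it is governed by the geometric multiplicities of the eliminated equation. In size $n$, the separate and the merged branches enclose the Jordan structure at every admissible eigenvalue, and we have determined when each is always exact.

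These results concern exact equivalence. We have not analyzed the conditioning of $N$ or $P$, or the stable computation of $Q$ when $d>1$. The factored form (2.7) seems the natural starting point for algorithms, since it can be applied and inverted through products and solves with linear combinations of $A_1,A_2,A_3$. With three or more parameters the factors $H^{-1}A(\lambda,g_i)$ need not commute, and we leave that case open.
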